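# Learning and Verifying Graph-Hamiltonian Laws at Arbitrarily Long Sampling Lags

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian world models are usually fitted to derivatives or closely spaced states, because long sampling lags cause aliasing and exponential sensitivity. We show that, for mechanical networks with known kinetic energy, the energy drift of a candidate law on true transitions bounds the error of that law, with constants independent of the lag.

Our main result concerns rotors on an arbitrary graph. The potential is a trigonometric polynomial of bounded degree with at most $S$ bounded terms, and the initial speeds are random and of order $S^{1+\gamma}$, for any fixed $\gamma>0$. For *every* such network and *every* lag $T\ge1$, known or not, least squares on $n\gtrsim P\log P$ snapshot pairs recovers the potential from a $P$-term dictionary. With exact angles and noise $\sigma$ in the kinetic-energy readout, the error is $O(\sigma\sqrt{P/n})$.

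We also treat general $C^2$ potentials bounded below, at bounded speeds. There the drift at two nearby lags certifies an arbitrary candidate, with constants polynomial in the network size and the local derivative bounds. One lag suffices when the true and candidate potentials are homogeneous of the same degree above two.

Finally, for fast rotors and most initial states, a relative model error $\eta$ causes rollout error $O(\eta(1+t))$ up to times of order $1/\eta$, with dimension-free constants. On bounded-degree graphs, the coupling exponent in this last result is optimal.

## 1. Introduction: Can a Law Be Checked from Distant Snapshots?

An agent prepares a physical network, waits, and looks again. It would like to learn the governing law from such pairs of snapshots and to check the result. Sunder (2026) proposes graph-local Hamiltonians for this purpose, with energy drift as one of the checks. The guarantees there leave three gaps:

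- Transition data enter through finite differences, so the lag must be short.
- The checks test a model against itself and do not certify that it is correct.
- The planning bound has a horizon constant that can grow exponentially.

This paper addresses all three.

**Why long lags are difficult.** A fitted trajectory can depend on the parameters with sensitivity $e^{LT}$. Different laws can also produce exactly the same time-$T$ map. Energy conservation avoids the first problem, since it gives a linear equation for the potential at every lag. That equation is useless if the system returns near its starting point. The task is therefore to exclude near-returns uniformly in the lag and the number of nodes, without an ergodic hypothesis.

**Scope and assumptions.** The kinetic energy is known, all coordinates are observed, and the agent chooses the initial distribution. Actions, if present, stay fixed during a transition. The graph need not be known.

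Learning a Hamiltonian from its conservation across a quench is due to Li et al. (2020) in the quantum setting. The closest result we know is that of Cedillo Vayson de Pradenne et al. (2026). They learn a local quantum Hamiltonian, up to scale, at one long unknown time. Their guarantee holds for most times and under nondegeneracy conditions satisfied by random ensembles. Exceptional times are unavoidable there, since a finite-dimensional unitary evolution returns arbitrarily close to the identity. For classical systems, Zeng et al. (2024) give a sampling theorem that limits the lag through the Koopman spectrum. The use of random sampling times against aliasing goes back to Shapiro & Silverman (1960).

Linear error growth is known for symplectic integrators (Hairer et al., 2006, Chapter X) and for learned symplectic maps of integrable systems (Chen & Tao, 2021). Those results do not track how the constants depend on dimension.

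Our main tool is a finite-step version of the scheme of Arnold (1963). Dimension dependence in such schemes was studied by Wayne (1984), Pöschel (1990) and Corsi et al. (2024). We control resonances by fractional moments, an idea from localization theory (Aizenman & Molchanov, 1993; Imbrie, 2016). We prove the version we need in full.

*Table 1. Comparison with the closest guarantees.*

| Work | Their guarantee | This paper |
|---|---|---|
| Sunder (2026) | Short lags, $O(h)$ bias, conditioning assumed | Every lag for fast rotors, no lag bias, conditioning proved |
| Cedillo Vayson de Pradenne et al. (2026) | Quantum; most lags; inverse-polynomial gap | Classical fast rotors; every law and lag; constant gap |
| Chen & Tao (2021) | Linear rollout error for integrable systems | No integrability needed for fast rotors; dimension-free constants |

**Novelty.** To our knowledge, Theorem 4.2 and Corollary 4.3 give the first polynomial learning guarantee for nonlinear Hamiltonian networks that is worst-case in both the law and the lag.

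**Contributions.**

1. **Learning at every lag** for fast rotor networks (Section 4).
2. **Ground-truth verification** without weak coupling, from two lags, from timing jitter, or from one lag for homogeneous laws (Section 5).
3. **Dimension-free rollout bounds** for fast rotors, with the optimal coupling exponent on bounded-degree graphs (Section 6).

**What we do not claim.** We do not prove a polynomial single-lag guarantee for general inhomogeneous potentials at bounded speeds. We report no experiments.

## 2. A Residual That Sees the True Law

**Definition 2.1 (Mechanical law).** A mechanical law on $N$ nodes is
$$H(q,p)=\tfrac12|p|_2^2+W(q).$$
It is graph-local if $W$ is a sum of node and edge terms. Its flow is $\Phi_t$, and we write $\Phi_tx=(q_t,p_t)$.

**Definition 2.2 (Observed energy drift).** For a candidate $\widehat H=\frac12|p|_2^2+\widehat W$, set
$$\rho_T(x)=\widehat H(\Phi_Tx)-\widehat H(x).$$

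The learned energy is evaluated here on a true transition. The residual can be computed from the two snapshots without knowing $T$. Since $H$ is conserved,
$$\rho_T(x)=A(q_T)-A(q_0),\qquad A=\widehat W-W. \tag{1}$$
So the true law always has zero drift. We study the converse.

**Example 2.3 (Aliasing).** If $W=\frac12\omega^2|q|_2^2$ and $\omega T\in2\pi\mathbb N$, then $\Phi_T$ is the identity. Every candidate has zero drift, and no estimator can determine $\omega$. A theorem for every lag must therefore use nonlinearity.

## 3. A Lag-Free Learning Procedure

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *dictionary of degree $r$* is an orthonormal family $\phi=(\phi_1,\dots,\phi_P)$ of functions $\sqrt2\cos(k\cdot q)$ or $\sqrt2\sin(k\cdot q)$ on $\mathbb T^N$, with $k\in\mathbb Z^N$ and $0<|k|_1\le r$. Pendulum networks have $r=2$. For an unknown graph, include all pairs of nodes, so that $P=O(N^2)$.

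**Algorithm 1: Energy-balance regression**

**Require:** dictionary $\phi$, speed $\lambda$, sample size $n$.

1. For $i=1,\dots,n$, draw $(q^i,p^i)$ uniformly from $\mathbb T^N\times[0,\lambda]^N$ and observe a later state $(\bar q^i,\bar p^i)$.
2. Set $u_i=\phi(\bar q^i)-\phi(q^i)$ and $y_i=\frac12|p^i|_2^2-\frac12|\bar p^i|_2^2$.
3. Return $\widehat\theta=\arg\min_\theta\sum_i(y_i-\theta\cdot u_i)^2$.

The algorithm minimizes the empirical squared drift. It never integrates a differential equation.

## 4. Sample Complexity at Every Lag

**Assumption 4.1 (Fast rotors).** Fix $r\ge1$ and $0<s<1/2$. The potential is a real trigonometric polynomial $W=\sum_{0<|k|_1\le r}c_ke^{ik\cdot q}$. The initial state is uniform on $\mathbb T^N\times[0,\lambda]^N$, and
$$\lambda^{2s}\ge C_*\sum_k|c_k|^s,$$
where $C_*=C_*(r,s)$ is sufficiently large.

**Theorem 4.2 (No aliasing at any lag).** *Under Assumption 4.1, for every $T\ge C_*/\lambda$ and every real trigonometric polynomial $\widehat W$ with frequencies $|k|_1\le r$,*
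$$\mathbb E\,\rho_T^2\ \ge\ \operatorname{Var}_{\mathbb T^N}(\widehat W-W).$$

The inequality has no dependence on $N$, the graph or $T$. The proof has three steps.

1. We choose coordinates adapted to the lag $T$, in which most trajectories move almost linearly until time $T$.
2. Their frequencies vary enough with the initial momentum to dephase every Fourier mode.
3. Hypercontractivity shows that the exceptional trajectories cannot hide the error of a candidate.

Proofs are in Appendices A and B.

**Corollary 4.3 (Lag-independent sample complexity).** *Let $W=\theta^\star\cdot\phi$, where $|\theta^\star|_\infty\le1$ and at most $S\ge1$ entries are nonzero. Let $\lambda\ge CS^{1/(2s)}$ and $n\ge64P\log(2P/\delta)$. Let $T_1,\dots,T_n\ge1$ be any deterministic lags, possibly different and unknown. Each of the following holds with probability at least $1-\delta$, with $C=C(r,s)$.*

*(a) If the angles are exact and the $y_i$ carry independent centered $\sigma$-sub-Gaussian noise, then*
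$$|\widehat\theta-\theta^\star|_2\le C\sigma\sqrt{\frac{P+\log(2/\delta)}n}.$$

*(b) If instead every observed coordinate carries an arbitrary error of size at most $\varsigma\le1/(12r\sqrt P)$, then*
$$|\widehat\theta-\theta^\star|_2\le CN\lambda\varsigma.$$

Part (a) has the form of the derivative-data rate in Sunder (2026). Part (b) shows that inverse-polynomial measurement precision is enough at every lag. Thresholding $\widehat\theta$ recovers the graph once the error is below half of the smallest nonzero coefficient.

## 5. Verification Without Weak Coupling

The next result allows strong coupling, chaotic motion and arbitrary candidates, including neural networks.

**Assumption 5.1 (General potential).** Let $D=[-\pi,\pi]^N$ and $D^+=(1+1/N)D$. The potential $W\in C^2(\mathbb R^N)$ is bounded below. For some $L\ge1$ and all $i$, it satisfies $|\partial_iW|\le L$ and $\sum_j|\partial_i\partial_jW|\le L$ on $D^+$. Let $\mu^+$ be uniform on $D^+\times[-1,1]^N$, and set $R_t=\mathbb E_{\mu^+}\rho_t^2$.

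**Theorem 5.2 (Two lags certify any candidate).** *Under Assumption 5.1, for every locally bounded measurable $\widehat W$, every $T\ge0$ and every $0<h\le1/(4NL)$,*
$$\operatorname{Var}_D(\widehat W-W)\le\frac{CN}{h^2}\,(R_T+R_{T+h}),$$
*where $C$ is an absolute constant.*

The two lags occur in separate experiments. No trajectory is observed at two nearby times.

**Corollary 5.3 (Certificates from data).** *Under Assumption 5.1, consider either of the following designs.*

*(a) The initial state has law $\mu^+$. The lag is independent of it and uniform on $[T,T+1]$.*

*(b) The true and candidate potentials are positively homogeneous of the same degree $m>2$. The lag is any fixed $T\ge1$. The initial state is $(cq,cup)$, where $(q,p)\sim\mu^+$, $u$ is independent and uniform on $[1,2]$, and $c=u^{2/(m-2)}$.*

*Then $\operatorname{Var}_D(\widehat W-W)\le CN^3L^2\,\mathbb E\rho^2$.*

*Moreover, let $\mathcal F$ be a finite class of candidates with $|\rho|\le M$ almost surely. With probability at least $1-\delta$ over $n$ independent experiments, every $\widehat W\in\mathcal F$ satisfies*
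$$\operatorname{Var}_D(\widehat W-W)\le CN^3L^2\Big(\frac1n\sum_{i=1}^n\rho_i^2+\frac{M^2\log(|\mathcal F|/\delta)}n\Big).$$

One may take $M$ to be twice the supremum of $|\widehat W-W|$ over the candidates and the energetically accessible positions. This does not depend on $T$. Design (b) covers, for example, purely quartic networks on any graph. Example 2.3 shows that degree two must be excluded.

## 6. Long-Horizon Rollouts

We return to rotors, in units with $\lambda=1$. Let $\mu$ be uniform on $\mathbb T^N\times[0,1)^N$. An *envelope* is an even nonnegative sequence $\beta$ supported on $0<|k|_1\le r$. Fix $0<s<1/2$.

**Theorem 6.1 (Dimension-free linear error growth).** *Let $W$ have Fourier coefficients $|c_k|\le\beta_k$. There are a constant $C=C(r,s)$ and a set $\mathcal K=\mathcal K(W,\beta)$ with*
$$\mu(\mathcal K)\ge1-C\sum_k\beta_k^s$$
*and the following property. Suppose $x\in\mathcal K$, $|x'-x|_\infty\le\eta$, and the real potential $W'$ has coefficients $|c_k'-c_k|\le\eta\beta_k$. Then*
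$$|\Phi_t^{W'}x'-\Phi_t^Wx|_\infty\le C\eta(1+|t|) \tag{2}$$
*whenever the right side is at most one.*

The set $\mathcal K$ does not depend on $W'$. An agent can therefore take $W$ to be its learned law and $W'$ to be the unknown true law. Given a coefficient error bound, membership in $\mathcal K$ is a condition on the model alone that guarantees accuracy against the truth. For a fixed network, coefficient error $O(n^{-1/2})$ gives a prediction horizon of order $\sqrt n$. Gronwall's inequality gives only order $\log n$.

**Corollary 6.2 (Gated planning).** *Suppose each action $a$ in a finite set selects a potential that is held fixed for $K$ unit steps. Suppose the learned and true potentials satisfy the hypotheses on $W$ and $W'$ above, with $C\eta(1+K)\le1$. Let the rewards be $1$-Lipschitz in $|\cdot|_\infty$. Accept $a$ when $x\in\mathcal K(\widehat W_a,\beta)$. Then the accepted action with the best learned return is within $2C\eta K(K+1)$ of the best true return among accepted actions.*

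**Theorem 6.3 (Sharpness).** *Let $W=-\kappa\sum_{(i,j)\in E}\cos(q_i-q_j)$ on a graph of maximum degree $\Delta$. For every $C\ge1$ there are $c,\kappa_0>0$, depending only on $C$ and $\Delta$, such that the following holds for $0<\kappa\le\kappa_0$. The states $x$ with property (2), even just for $W'=W$, have measure at most $\exp(-c|E|\sqrt\kappa)$.*

For this model, Theorem 6.1 gives measure at least $1-C|E|\kappa^s$ for every $s<1/2$. On bounded-degree graphs, linear error growth with a uniform constant thus changes from typical to atypical at $\kappa=|E|^{-2+o(1)}$.

## 7. Limitations and Extensions

**Speed.** Theorem 4.2 needs speeds that grow with the network. Theorem 5.2 works at bounded speeds but needs two lags. Outside the homogeneous case, we leave open whether one fixed lag always suffices at bounded speeds with polynomial cost.

**Known kinetic energy.** With unknown masses, energy balance determines a law at best up to scale. Other conserved quantities would also have to be excluded.

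**Rates and computation.** We do not claim that the rates in Corollaries 4.3 and 5.3 are optimal. For horizon $t$, the gate in Section 6 uses $O(\log\log t)$ explicit changes of coordinates. We do not show that they can be computed in polynomial time.

## 8. Conclusion

Energy drift on true transitions can certify that a learned potential is correct. For fast rotor networks and for homogeneous laws of degree above two, it does so at every lag $T\ge1$. For general potentials, timing jitter is enough. In the rotor regime, the learned law also supports long rollouts with constants independent of the graph.

## Impact Statement

This work is theoretical. Its certificates assume an isolated, fully observed mechanical system. They should not be relied on when dissipation or hidden degrees of freedom are significant.

## References

Aizenman, M. and Molchanov, S. Localization at large disorder and at extreme energies: an elementary derivation. *Commun. Math. Phys.*, 157:245–278, 1993.

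Arnold, V. I. Proof of a theorem of A. N. Kolmogorov on the invariance of quasi-periodic motions under small perturbations of the Hamiltonian. *Russian Math. Surveys*, 18(5):9–36, 1963.

Cedillo Vayson de Pradenne, C., Cotler, J., and Huang, H.-Y. Learning Hamiltonians at long times. arXiv:2606.05690, 2026.

Chen, R. and Tao, M. Data-driven prediction of general Hamiltonian dynamics via learning exactly-symplectic maps. In *ICML*, 2021.

Corsi, L., Gentile, G., and Procesi, M. Maximal tori in infinite-dimensional Hamiltonian systems: a renormalization group approach. arXiv:2404.09025, 2024.

Hairer, E., Lubich, C., and Wanner, G. *Geometric Numerical Integration*. Springer, 2nd edition, 2006.

Imbrie, J. Z. On many-body localization for quantum spin chains. *J. Stat. Phys.*, 163:998–1048, 2016.

Li, Z., Zou, L., and Hsieh, T. H. Hamiltonian tomography via quantum quench. *Phys. Rev. Lett.*, 124:160502, 2020.

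Pöschel, J. Small divisors with spatial structure in infinite dimensional Hamiltonian systems. *Commun. Math. Phys.*, 127:351–393, 1990.

Shapiro, H. S. and Silverman, R. A. Alias-free sampling of random noise. *J. SIAM*, 8:225–248, 1960.

Sunder, H. Learning verifiable mathematical laws for scientific agents via graph-Hamiltonian world models. In *3rd AI for Math Workshop at ICML*, 2026.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12:389–434, 2012.

Wayne, C. E. The KAM theory of systems with short range interactions, I. *Commun. Math. Phys.*, 96:311–329, 1984.

Weissler, F. B. Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *J. Funct. Anal.*, 37:218–234, 1980.

Zeng, Z., Yue, Z., Mauroy, A., Gonçalves, J., and Yuan, Y. A sampling theorem for exact identification of continuous-time nonlinear dynamical systems. *IEEE Trans. Automat. Control*, 2024.

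## A. A Normal Form Adapted to the Lag

Take $\lambda=1$ and write $|k|=|k|_1$. Let $W$ and $V$ be real trigonometric polynomials whose coefficients are bounded by an envelope $\beta$. We treat the family
$$H_z=\tfrac12|p|^2+W+zV,\qquad z\in\mathbb C,\quad |z|<1,$$
where $|p|^2=\sum_ip_i^2$. The parameter $z$ is needed only in Appendix D.

### A.1. Scales and majorants

Choose $\nu\in(2,1/s)$ and $\alpha>0$ with $\alpha<1-2/\nu$ and $(1+\alpha)\nu s<1$. Fix $0<\xi\le s/320$ so small that $2(e^{137r\xi}-1)\le1/5$.

Let $\ell_0$ be a power of $1/2$. Let $\ell_{j+1}$ be the largest power of $1/2$ not exceeding $\ell_j^{1+\alpha}$. Put
$$\epsilon_j=\ell_{j+1}^\nu,\qquad\gamma_j=2^{-j-2},\qquad w_0=2,\qquad w_{j+1}=w_j-2\gamma_j>1,$$
$$\zeta_j=\frac{\epsilon_j}{\ell_{j+1}^2\gamma_j},\qquad\vartheta_j=\Big(\frac{\epsilon_j}{\epsilon_{j+1}}\Big)^s\frac{\ell_{j+1}}{\ell_j\gamma_j}.$$

By the choice of $\nu$ and $\alpha$, each of $\zeta_j$, $\zeta_j\epsilon_j/\epsilon_{j+1}$ and $\vartheta_j$ is at most $C2^j$ times a positive power of $\ell_j$. So we can fix $\ell_0=\ell_0(r,s)$ such that
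$$\ell_{j+1}\le\ell_j/8,\qquad\sum_j\zeta_j\le\xi,\qquad\zeta_j\epsilon_j\le\xi\epsilon_{j+1},\qquad\sum_j\vartheta_j\le\xi. \tag{3}$$

For $b:\mathbb Z^N\to[0,\infty)$ with $B:=\sum_kb(k)^s\le1/2$, define $a=\sum_{m\ge1}m^{-2}b^{*m}$, where $*$ is convolution. Then
$$a\ge b,\qquad a*a\le7a,\qquad\sum_ka(k)\le\sum_ka(k)^s\le2B\le1. \tag{4}$$
The second bound follows from $\sum_{i=1}^{m-1}\big(\frac1i+\frac1{m-i}\big)^2\le7$. The third follows from subadditivity of $t^s$, which gives $\sum_ka(k)^s\le\sum_{m\ge1}B^m$.

A *level-$j$ cube* is a half-open dyadic cube $Q\subset[0,1)^N$ of side $\ell_j$. Its *children* are the level-$(j+1)$ cubes inside it. Let $\Omega(Q,d,w)$ be the complex domain
$$|\operatorname{Im}q|_\infty<w,\qquad\operatorname{dist}_\infty(p,Q)<d,\qquad|z|<d,$$
and write $\Omega_Q=\Omega(Q,\ell_j,w_j)$. For holomorphic $f=\sum_kf_k(p,z)e^{ik\cdot q}$, define
$$\|f\|_{a;Q,d,w}=\sup_k\ \sup_{\operatorname{dist}_\infty(p,Q)<d,\ |z|<d}\frac{|f_k(p,z)|e^{w|k|}}{a(k)},$$
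with the convention $0/0=0$. We repeatedly use Cauchy's estimate on polydiscs: if $|f|\le M$ on a sup-norm ball of radius $d$, then $|\nabla f|_1\le M/d$ at its center.

### A.2. The iteration

We attach an even sequence $b_Q$ to each level-$0$ cube and to each child of an admissible cube. Such a cube is *admissible* if $B_Q:=\sum_kb_Q(k)^s\le1/2$. In that case $a_Q$ is defined from $b_Q$ as above, and we construct on $\Omega_Q$ a Hamiltonian
$$H_Q=\tfrac12|p|^2+g_Q(p,z)+F_Q,\qquad\|F_Q\|_{a_Q;Q,\ell_j,w_j}\le\epsilon_j. \tag{5}$$
Here $g_Q$ is the sum of the $q$-averages of $F$ over the proper ancestors of $Q$. All these functions are real for real arguments.

At level $0$, take $F_Q=W+zV$, $g_Q=0$ and $b_Q=2e^{2r}\beta/\epsilon_0$. The common value of $B_Q$ is
$$B_0=(2e^{2r}/\epsilon_0)^s\sum_k\beta_k^s.$$
We may assume $B_0\le1/2$, since otherwise the measure bounds below are trivial.

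The average of $F$ at an ancestor of level $i$ is bounded by $\epsilon_i$. On the half-size domain, its Hessian in $y=(p,z)$ is bounded by $16\epsilon_i/\ell_i^2\le\zeta_i$ as a bilinear form in the sup norm. Hence, on $\Omega_Q$,
$$|\nabla_pg_Q(y)-\nabla_pg_Q(y')|_1\le\xi|y-y'|_\infty. \tag{6}$$
Put $\omega_Q=p+\nabla_pg_Q$. This map is $2$-Lipschitz in the sup norm. If $k\ne0$ and $|k_i|=|k|_\infty$, then (6) also gives
$$|\partial_{p_i}(k\cdot\omega_Q)-k_i|\le\xi|k_i|. \tag{7}$$

**One step.** Let $Q$ be admissible of level $j$. Let $Q'$ be a child with center $p'$ and side $\ell=\ell_{j+1}$. Define
$$\mathcal R=\{k\ne0:|k\cdot\omega_Q(p',0)|<8|k|\ell\},$$
$$b_{Q'}(k)=b_Q(k)+2\frac{\epsilon_j}{\epsilon_{j+1}}\,a_Q(k)\,e^{-\gamma_j|k|}\,\mathbf 1_{\mathcal R}(k). \tag{8}$$
Resonant terms are thus kept, and the majorant is enlarged to cover them.

Suppose $Q'$ is admissible. Split $F_Q=F_0+F^{\rm res}+F^{\rm non}$ into its average, its modes in $\mathcal R$, and the rest. On $\Omega(Q',3\ell,w_j)$, every mode of $F^{\rm non}$ satisfies $|k\cdot\omega_Q|\ge|k|\ell$. Define
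$$\chi=\sum_{k\notin\mathcal R\cup\{0\}}\frac{(F_Q)_k}{ik\cdot\omega_Q}\,e^{ik\cdot q}.$$

For $0\le u\le2$, let $\Omega^u=\Omega(Q',(3-u)\ell,w_j-u\gamma_j)$. Let $\|\cdot\|_{(u)}$ be the corresponding norm with majorant $a_Q$. Then $\Omega^2=\Omega_{Q'}$, $\Omega^0\subset\Omega_Q$ and $\|\chi\|_{(0)}\le\epsilon_j/\ell$. On $\Omega^1$,
$$\sum_i\sup|\partial_{q_i}\chi|\le2B_Q\zeta_j\ell\le\zeta_j\ell,\qquad|\nabla_p\chi|_1\le\zeta_j\gamma_j. \tag{9}$$
So the Hamiltonian flow of $\chi$ maps $\Omega^2$ into $\Omega^1$ for complex times of modulus at most $2$. Let $\varphi_{Q'}$ be its time-one map.

Write $\mathcal Lf=\nabla_qf\cdot\nabla_p\chi-\nabla_pf\cdot\nabla_q\chi$. Its Fourier coefficients are
$$(\mathcal Lf)_k=i\sum_{k'+k''=k}\big(f_{k'}\,k'\cdot\nabla_p\chi_{k''}-\chi_{k''}\,k''\cdot\nabla_pf_{k'}\big).$$
Let $1\le u<u+v\le2$.

- In the first term, use Cauchy's estimate with margin $\ell$ and $|k'|e^{-v\gamma_j|k'|}\le1/(v\gamma_j)$.
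- In the second, use margin $v\ell$ and $|k''|e^{-\gamma_j|k''|}\le1/\gamma_j$.

Together with $a_Q*a_Q\le7a_Q$, these give
$$\|\mathcal Lf\|_{(u+v)}\le14\zeta_jv^{-1}\|f\|_{(u)}.$$
Taking $m$ steps with $v=1/m$ yields $\|\mathcal L^mf\|_{(2)}/m!\le(40\zeta_j)^m\|f\|_{(1)}$.

Since $\mathcal L(\frac12|p|^2+g_Q)=-F^{\rm non}$, Taylor expansion in the flow time gives
$$H_{Q'}:=H_Q\circ\varphi_{Q'}=\tfrac12|p|^2+g_Q+F_0+F^{\rm res}+\sum_{m\ge1}\mathcal L^m\Big(\frac{F_Q}{m!}-\frac{F^{\rm non}}{(m+1)!}\Big).$$
The last sum has norm at most $160\zeta_j\epsilon_j\le\epsilon_{j+1}/2$ with majorant $a_Q\le a_{Q'}$. By (8), $F^{\rm res}$ has norm at most $\epsilon_{j+1}/2$ with majorant $b_{Q'}\le a_{Q'}$. This proves (5) for $Q'$.

For an admissible cube $Q$ with chain of ancestors $Q_0\supset\dots\supset Q_j=Q$, put $\Psi_Q=\varphi_{Q_1}\circ\dots\circ\varphi_{Q_j}$. This map is symplectic for each $z$, and $H_z\circ\Psi_Q=H_Q$. By (9), it moves each of $q$ and $p$ by at most $\xi$ in $\ell^1$. The sets $\mathcal R$, the sequences $b_Q$, and all objects at $z=0$ depend only on $W$ and $\beta$.

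### A.3. Most states survive

Set $z=0$. Given a state $x$, let $x_0=x$ and let $Q_0$ contain its momentum. Given $x_j\in\mathbb T^N\times Q_j$, let $Q_{j+1}$ be the child containing its momentum.

- Reject $x$ if $Q_{j+1}$ is not admissible.
- Otherwise put $x_{j+1}=\varphi_{Q_{j+1}}^{-1}(x_j)$, and reject $x$ if $x_{j+1}\notin\mathbb T^N\times Q_{j+1}$.

Let $\mathcal K$ be the set of states that are never rejected. For these states, $x=\Psi_{Q_j}(x_j)$ for every $j$.

**Lemma A.1.** *We have $\mu(\mathcal K)\ge1-5B_0$. The map $x\mapsto x_j$ is injective and measure-preserving on the states that survive to level $j$.*

*Proof.* The point $x_j$ determines $Q_j$, and hence $x$. On each piece the map is symplectic. This proves the second statement, which lets us bound rejections at each level using $\mu$ itself.

Fix an admissible $Q$ of level $j$ and a mode $k\ne0$. If $k$ is resonant for a child, then $|k\cdot\omega_Q(p,0)|<9|k|\ell_{j+1}$ throughout that child. By (7), such children occupy a fraction at most $36|k|\ell_{j+1}/\ell_j$ of $Q$.

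Raise (8) to the power $s$, sum over $k$, and average over children. Using (4) and $|k|e^{-s\gamma_j|k|}\le1/(s\gamma_j)$, we get
$$\operatorname*{avg}_{Q'\subset Q}B_{Q'}\le(1+144\vartheta_j/s)\,B_Q.$$

For uniform $p$, follow $B_Q$ along the cubes containing $p$, and freeze it at the first inadmissible cube. By (3), its expectation is at most $2B_0$ at every level. By Markov's inequality, the first inadmissible cubes have total volume at most $4B_0$.

Now consider the second kind of rejection, in an admissible child $Q'$ of $Q$. The map $\varphi_{Q'}^{-1}$ moves $p_i$ by at most $\sup|\partial_{q_i}\chi|$. By (9), the fraction of $\mathbb T^N\times Q'$ that leaves is at most $4\zeta_jB_Q$. Summing over cubes and levels gives at most $8\xi B_0\le B_0$. ∎

### A.4. Almost linear motion

**Lemma A.2.** *Let $\tau\ge16/\ell_0$, and choose $j$ with $\ell_{j+1}<16/\tau\le\ell_j$. Let $Q$ be admissible of level $j$. Fix $(q^*,p^*)\in\mathbb T^N\times Q$ and put $\omega^*=\omega_Q(p^*,0)$. In both cases below, the solution of $H_Q$ stays in $\Omega_Q$ for real $|t|\le\tau$.*

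*(i) For $z=0$, the solution from $(q^*,p^*)$ satisfies $|q(t)-q^*-t\omega^*|_1\le136\xi$.*

*(ii) If $|z|\le\xi/\tau$, $|p(0)-p^*|_\infty\le2\xi/\tau$ and $|q(0)-q^*|_\infty\le\xi$, then*
$$|p(t)-p^*|_\infty\le66\xi/\tau,\qquad|q(t)-q^*-t\omega^*|_\infty\le141\xi.$$

*Proof.* On $\Omega(Q,\ell_j/2,1/2)$, bounds (4) and (5) give
$$|\dot p|_1\le\epsilon_j,\qquad|\dot q-\omega_Q(p,z)|_1\le2\epsilon_j/\ell_j.$$
The choice of $j$ gives $\epsilon_j\tau^2\le256\zeta_j\gamma_j\le64\xi$, and hence $2\epsilon_j\tau/\ell_j\le8\xi$. So $p$ moves by at most $64\xi/\tau$ in $\ell^1$.

Integrating $\dot q$ with (6) gives $128\xi+8\xi$ in case (i) and $\xi+132\xi+8\xi$ in case (ii). These bounds keep the solution strictly inside $\Omega(Q,\ell_j/2,1/2)$, so they hold up to time $\tau$. ∎

## B. Every-Lag Proof

**Proof of Theorem 4.2.** Replacing $(p,t,W)$ by $(p/\lambda,\lambda t,W/\lambda^2)$ reduces the dynamics to $\lambda=1$. We keep $A=\widehat W-W$ unscaled in (1) and subtract its mean.

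Apply Appendix A with $\beta_k=|c_k|/\lambda^2$ and $V=0$. For large $C_*$, the number $B_0$ is as small as we wish and the rescaled lag satisfies $T\ge16/\ell_0$. Choose $j$ as in Lemma A.2 with $\tau=T$.

Define $\omega(p)=\omega_Q(p,0)$ on admissible level-$j$ cubes, and $\omega(p)=p$ on the other level-$j$ cubes. Put
$$G(q,p)=A(q+T\omega(p))-A(q).$$

*Dephasing.* Fix $k\ne0$ and a coordinate $i$ with $|k_i|=|k|_\infty$. Along that coordinate within a cube, $f=k\cdot\omega$ satisfies $|f'/k_i-1|\le\xi$ by (7). Therefore
$$\Big|\frac1{\ell_j}\int\cos(Tf)\,dp_i\Big|\le\xi+\Big|\frac1{\ell_jk_i}\int\cos(Tf)f'\,dp_i\Big|\le\xi+\frac2{T\ell_j}\le\frac17.$$
Parseval's identity in $q$ gives
$$\|G\|_2^2=\sum_k|A_k|^2\big(2-2\,\mathbb E\cos(Tk\cdot\omega)\big)\ge\tfrac{12}7\|A\|_2^2.$$

*Exceptional states.* Weissler (1980) proves that $e^{im\theta}\mapsto3^{-|m|/2}e^{im\theta}$ is a contraction from $L^2(\mathbb T)$ to $L^4(\mathbb T)$. Tensorizing gives $\|A\|_4\le3^{r/2}\|A\|_2$. Hence $\|G\|_4^2\le4\cdot3^r\|A\|_2^2$.

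Let $Y=\{x_j:x\in\mathcal K\}$. By Lemma A.1 and the Cauchy–Schwarz inequality,
$$\|G\mathbf 1_Y\|_2^2\ge\big(\tfrac{12}7-4\cdot3^r\sqrt{5B_0}\big)\|A\|_2^2\ge\tfrac32\|A\|_2^2$$
when $C_*$ is large.

*Original coordinates.* Let $x\in\mathcal K$ and $x_j=(q,p)$. Lemma A.2(i) and the displacement bound on $\Psi_Q$ give
$$|q_0-q|_1\le\xi,\qquad|q_T-q-T\omega(p)|_1\le137\xi.$$
Define
$$M(q)=\sum_{m\ge1}\frac{(137\xi)^m}{m!}\,|\nabla^mA(q)|_{\rm HS},$$
where $|\cdot|_{\rm HS}$ is the Euclidean norm of the tensor. By (1) and Taylor's formula,
$$|\rho_T(x)-G(q,p)|\le M(q)+M(q+T\omega(p)).$$
Parseval's identity bounds the $L^2$ norm of $|\nabla^mA|_{\rm HS}$ by $r^m\|A\|_2$. So $\|M\|_2\le(e^{137r\xi}-1)\|A\|_2$.

Since $x\mapsto x_j$ preserves measure,
$$\|\rho_T\|_2\ge\big(\sqrt{3/2}-1/5\big)\|A\|_2\ge\|A\|_2.\qquad∎$$

**Proof of Corollary 4.3.** We have $\sum_k|c_k|^s\le2S$, so Assumption 4.1 holds. Taking $C\ge C_*$ ensures $T_i\ge C_*/\lambda$. Theorem 4.2 then gives $\mathbb E\,u_iu_i^\top\succeq I$. Also $|u_i|_2^2\le8P$.

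We use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $P\times P$ matrices of norm at most $R$, whose expected sum dominates $nI$, the sum dominates $nI/2$ except with probability at most $Pe^{-n/(8R)}$. Thus the design matrix $U$, with rows $u_i$, has least singular value at least $\sqrt{n/2}$ except with probability $\delta/2$.

Energy conservation gives $y_i=\theta^\star\cdot u_i$ in the absence of noise.

For (a), the error is at most $\sqrt{2/n}$ times the norm of the noise projected onto the column space of $U$. By the standard net bound, that norm is at most $C\sigma\sqrt{P+\log(2/\delta)}$ except with probability $\delta/2$.

For (b), each row changes by at most $2\sqrt{2P}\,r\varsigma\le1/4$. So the perturbed design has least singular value at least $\sqrt n/3$. Since $S\le\lambda$, energy conservation gives $|\bar p^i|_1\le CN\lambda$. Each perturbed residual at $\theta^\star$ is therefore at most $C(N\lambda+S)\varsigma\le C'N\lambda\varsigma$. The claim follows. ∎

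## C. Two-Lag Proof

**Proof of Theorem 5.2.** The flow is complete because $W$ is bounded below. Let $X$ be the support of $\mu^+$, and let $X_h=X\cap\Phi_h^{-1}X$.

*Cancelling the long lag.* By (1),
$$A(q_h)-A(q_0)=\rho_{T+h}(x)-\rho_T(\Phi_hx).$$
The flow preserves volume and $\mu^+$ is uniform on $X$. Hence
$$\int_{X_h}\big(A(q_h)-A(q_0)\big)^2d\mu^+\le2R_{T+h}+2R_T. \tag{10}$$

*Comparison with a random step.* Fix $q_0\in D$ and let $|p|_\infty\le1-hL$. Up to time $h$, the trajectory has speeds at most $1$ and stays in $D^+$. So $(q_0,p)\in X_h$, and
$$q_h=q_0+hp+e(p),\qquad|e(p)|_\infty\le h^2L/2.$$

Put $w=h(1-2hL)\ge h/2$. For $|v|_\infty\le w$, the continuous map $p\mapsto(v-e(p))/h$ preserves the cube $|p|_\infty\le1-hL$. By Brouwer's theorem, the image of $p\mapsto q_h$ contains $q_0+[-w,w]^N$.

The variational equation gives
$$\|\partial q_h/\partial p\|_{\infty\to\infty}\le\sinh(h\sqrt L)/\sqrt L\le h(1+h^2L).$$
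So the Jacobian determinant is at most $2h^N$ in absolute value.

Let $m(q)=\mathbb E_v(A(q+v)-A(q))^2$, with $v$ uniform on $[-w,w]^N$. Let $\mathcal E$ be the average of $m$ over $D$. By the area formula, the left side of (10) is at least
$$\frac{|D|}{|D^+|}\cdot\frac{(1-2hL)^N}2\,\mathcal E\ge\frac{\mathcal E}{4e}. \tag{11}$$

*From steps to variance.* Suppose $q,q'\in D$ differ in one coordinate by at most $w$. The cubes of radius $w$ around them share at least half their volume. Averaging over the intersection gives
$$(A(q)-A(q'))^2\le4m(q)+4m(q').$$

Let $q$ be uniform on $D$, and let $q^{(i)}$ be obtained by resampling its $i$th coordinate. Join them by $J=\lceil2\pi/w\rceil\le13/h$ equal steps. Each intermediate point has density at most twice the uniform density. By Cauchy–Schwarz,
$$\mathbb E\big(A(q)-A(q^{(i)})\big)^2\le16J^2\mathcal E.$$
The Efron–Stein inequality, $\operatorname{Var}A\le\frac12\sum_i\mathbb E(A(q)-A(q^{(i)}))^2$, now gives $\operatorname{Var}_DA\le8NJ^2\mathcal E$. Combining this with (10) and (11) proves the theorem. ∎

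**Proof of Corollary 5.3.** Take $h=1/(4NL)$. Let $I$ be an interval of lags of length at least one. Average Theorem 5.2 over those $t$ for which both $t$ and $t+h$ lie in $I$. This gives
$$\operatorname{Var}_DA\le CN^3L^2\,|I|^{-1}\int_IR_t\,dt,$$
which proves the first claim for design (a).

For design (b), if $q(t)$ is a solution then so is $cq(ut)$, because $u^2=c^{m-2}$. Therefore $\rho_T(cq,cup)=c^m\rho_{uT}(q,p)$. Since $c\ge1$, we get $\mathbb E\rho^2\ge T^{-1}\int_T^{2T}R_t\,dt$. Take $I=[T,2T]$.

Finally, the multiplicative Chernoff bound shows that the empirical mean of $\rho^2$ is below $\frac12\mathbb E\rho^2$ with probability at most $\exp(-n\mathbb E\rho^2/(8M^2))$. Apply a union bound to the candidates with $\mathbb E\rho^2>8M^2\log(|\mathcal F|/\delta)/n$. The other candidates satisfy the claim already. ∎

## D. Rollout and Planning Proof

**Proof of Theorem 6.1.** We may assume $\eta>0$. Use the set $\mathcal K$ from Lemma A.1. Put
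$$V=(W'-W)/\eta,\qquad x^z=x+z(x'-x)/\eta.$$
Let $\tau=|t|+16/\ell_0$, choose $j$ as in Lemma A.2, and take $|z|<\xi/\tau$. Along the cubes $Q_i$ assigned to $x$, define $x_0^z=x^z$ and $x_i^z=\varphi_{Q_i}^{-1}(x_{i-1}^z)$, using the maps at parameter $z$.

Consider the norms
$$\|(q,p,z)\|_i=\max(\ell_i|q|_\infty,|p|_\infty,|z|),$$
which decrease with $i$. The map $\varphi_{Q_i}^{-1}-\mathrm{id}$ is holomorphic on the $\|\cdot\|_i$-ball of radius $\ell_i$ around $(x_{i-1},0)$. By (9), it is bounded there by $\zeta_{i-1}\ell_i$.

Put $d_i=\|(x_i^z-x_i,z)\|_i$. The Schwarz lemma gives $d_i\le(1+2\zeta_{i-1})d_{i-1}$. Since $d_0\le|z|$, induction yields
$$d_i\le2|z|\le\xi\ell_j/8\qquad(i\le j).$$
In particular, all these points are well defined, and $x_j^z$ satisfies the hypotheses of Lemma A.2(ii) with $(q^*,p^*)=x_j$.

Apply that lemma and map back by $\Psi_{Q_j}$. The solution $x^z(t)$ of $H_z$ exists and is holomorphic in $|z|<\xi/\tau$. It lies within sup-distance $1$ of the point $(q^*+t\omega^*,p^*)$, which does not depend on $z$. The Schwarz lemma gives
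$$|x^z(t)-x^0(t)|_\infty\le2|z|\tau/\xi.$$
Take $C\ge32/(\xi\ell_0)$. If $C\eta(1+|t|)\le1$, then $\eta<\xi/\tau$, and setting $z=\eta$ proves (2). ∎

**Proof of Corollary 6.2.** Summing (2) over $t=1,\dots,K$ shows that the true and learned returns of each accepted action differ by at most $C\eta K(K+1)$. Apply this to the chosen action and to the best accepted action. ∎

## E. Sharpness Proof

**Proof of Theorem 6.3.** Consider the pendulum $\psi''=-2\sin\psi$. Its linearization at $\psi=\pi$ is $y''=2y$. Make three choices in order.

1. Choose $\tau_0\ge1$ with $\sinh(\sqrt2\tau_0)/\sqrt2>8C\tau_0$.
2. Choose $b>0$ so small that $2Cb\tau_0\le1$ and the solution from $(\psi,\psi')=(\pi,b)$ has $\psi(\tau_0)-\pi\in(8Cb\tau_0,1)$.
3. Choose $a\in(0,1)$ so small that, for all initial data within $a$ of $(\pi,0)$, adding $b$ to the velocity changes $\psi(\tau_0)$ by an amount in $(6Cb\tau_0,2)$.

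Call an edge $(i,j)$ *unstable* if

- $p_i,p_j\in[0,1/4]$, and every other neighbor $l$ of $i$ or $j$ has $p_l\in[1/2,1]$;
- $|p_i-p_j|\le a\sqrt\kappa$ and $|q_i-q_j-\pi|\le a$ modulo $2\pi$.

For small $\kappa$, this event has probability at least $c\sqrt\kappa$. Here and below, constants depend only on $C$ and $\Delta$.

Up to time $t_0=\tau_0/\sqrt\kappa$, every momentum changes by at most $\Delta\tau_0\sqrt\kappa$. On an unstable edge, each phase $q_i-q_l$ or $q_j-q_l$ therefore has speed at least $1/8$ and acceleration at most $2\Delta\kappa$ in absolute value. Integration by parts shows that the time integral of its sine is $O(1)$ on $[0,t]$, for all $t\le t_0$.

In the time variable $\tau=\sqrt\kappa\,t$, the difference $\psi=q_i-q_j$ thus satisfies
$$\psi'(\tau)=\psi'(0)-2\int_0^\tau\sin\psi+O(\sqrt\kappa),\qquad\tau\le\tau_0.$$
By Gronwall's inequality, it stays within $O(\sqrt\kappa)$ of the isolated pendulum. The same holds after adding $\eta=b\sqrt\kappa$ to $p_i$.

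For small $\kappa$, the two values of $\psi$ at time $t_0$ then differ by more than $5Cb\tau_0$, also modulo $2\pi$. On the other hand, $C\eta(1+t_0)\le2Cb\tau_0\le1$, so (2) would bound their difference by $4Cb\tau_0$. Hence (2) fails at every state with an unstable edge.

A greedy choice gives at least $c|E|$ edges with pairwise disjoint closed neighborhoods. Their instability events are independent. The probability that none occurs is at most $\exp(-c'|E|\sqrt\kappa)$. ∎
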